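\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ds}{\displaystyle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lp}{L^1_\phi}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Critically singular memory for the one-dimensional heat equation with an
inverse-square potential: blow-up time and null controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how singular the memory kernel of the one-dimensional heat equation with
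potential $\mu/x^2$, $\mu\le1/4$, may be at the pole. Let the kernel be
$b(t,s,x)V(x)$, with $b$ continuous and positive before the final time, and
$V\ge0$ unbounded at most at $x=0$. Let the data be in $L^2$, and dominated by the
first eigenfunction if $\mu\le-3/4$. We find a number $\Lambda\in[0,\infty]$,
depending only on $\mu$ and $V$, such that every nontrivial nonnegative
uncontrolled solution leaves the energy space when $\int_0^tb(s,s,0)\,ds$ crosses
$\Lambda/2$, and blows up completely when it crosses $\Lambda$. Under a
monotonicity condition on $V$, $\Lambda$ is given by a tunnelling integral. For
$\mu<1/4$ the critical profile is $x^{-2}\log(1/x)$, with
$\Lambda=\frac43(\frac14-\mu)^{3/2}$. If $b$ decays exponentially fast enough at
the final time, the equation is null controllable from any interior open set below
the threshold $\Lambda$. Above it, for $b$ nonincreasing in its time variables,
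the control cost of the truncated equations tends to infinity.
\end{abstract}

\section{Introduction}

This paper concerns the control system
\begin{equation}\label{problem}
\left\{
\begin{array}{ll}
y_t-y_{xx}-\ds\frac{\mu}{x^2}y=\int_0^ta(t,s,x)y(s,x)\,ds+1_\omega u,&(t,x)\in Q,\\[2mm]
y(t,0)=y(t,1)=0,&t\in(0,T),\\
y(0,x)=y_0(x),&x\in(0,1),
\end{array}
\right.
\end{equation}
where $T>0$, $Q:=(0,T)\times(0,1)$, $\mu\le1/4$, and the control $u\in L^2(Q)$ acts
on a nonempty open set $\omega\subset\subset(0,1)$. The measurable kernel $a$ is
allowed to be unbounded at the same point as the potential.

Without memory, the admissible size of the singularity is classical. Baras and
Goldstein \cite{BG} proved that positive solutions are global up to the Hardy
constant and blow up completely and instantaneously beyond it; see \cite{CM} for
general potentials and \cite{VazZua} for the functional setting. The same constant
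governs control. Null controllability holds up to it \cite{VanZua,Erv}, and beyond
it the regularized equations cannot be stabilized uniformly from a region that
avoids the pole \cite{Erv}.

Memory, for its part, usually destroys null controllability from a fixed region
\cite{GI,ZG}, which has led to the use of moving controls \cite{CZZ}. Souza and
Vanlaere \cite{SV} recently extended the negative results to smooth space-dependent
kernels, under nonvanishing conditions at the final time. Positive results are
available when the kernel decays exponentially as $t\to T$. They are due to Tao and
Gao \cite{TG} for the Laplacian, to Allal and Fragnelli \cite{AF} for degenerate
diffusion, and to Allal, Fragnelli and Salhi \cite{AFS} for \eqref{problem}. The
last paper is our starting point. It assumes $|a|\le Ce^{-c/(T-t)^k}$ for suitable
$c>0$ and $k>2$.

In all these works the kernel is bounded. The general theory of Volterra equations
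\cite{Pruss} also covers memory operators that are dominated by the elliptic part,
and domination can be dropped for certain kernels of dissipative sign \cite{EEK}.
Blow-up caused by a Hardy potential together with a superlinear, spatially
homogeneous memory is studied in \cite{KOS}. The following question does not seem
to have been considered: \emph{what is the analogue of the Hardy constant for the
kernel?} That is, how singular may $a$ be at $x=0$ before \eqref{problem} loses its
solutions or its controllability?

To describe the answer, we assume throughout that
\begin{equation}\label{H}
|a(t,s,x)|\le b(t,s,x)\,V(x),
\end{equation}
where $b\ge0$ is continuous on $\{0\le s\le t\le T\}\times[0,1]$ and $V\ge0$ is a
Borel function, bounded on $(\delta,1)$ for every $\delta>0$. The negative results
require
\begin{equation}\label{Hplus}
a=bV,\qquad b(t,s,x)>0\quad\text{whenever }t<T.
\end{equation}
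Initial data are arbitrary in $L^2(0,1)$ if $\mu>-3/4$, and bounded by a multiple
of the first eigenfunction if $\mu\le-3/4$. We attach to $\mu$ and $V$ a number
$\Lambda\in[0,\infty]$, which is to be compared with
\[
B(t):=\int_0^t\beta(s)\,ds,\qquad \beta(s):=b(s,s,0).
\]
\begin{itemize}
\item If $B(T)<\Lambda$, then \eqref{problem} is well posed in a class that
contains the energy space. If $B(T)<\Lambda/2$, the solutions have finite energy
(Theorem \ref{T:wp}).
\item Under \eqref{Hplus} both constants are sharp. Every nontrivial nonnegative
uncontrolled solution has infinite energy once $B(t)>\Lambda/2$, and is infinite at
every point of $(0,1)$ once $B(t)>\Lambda$ (Theorem \ref{T:blow}).
\item If $B(T)<\Lambda$ and $b\le Ce^{-C_0/(T-t)}$, with $C_0=C_0(\mu,\omega,T)$,
then \eqref{problem} is null controllable (Theorem \ref{T:nc}). This includes the
range in which solutions may have infinite energy.
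\item Under \eqref{Hplus}, if $B(T)>\Lambda$ and $y_0$ is bounded below by a
positive multiple of the first eigenfunction, bounded controls cannot delay the
blow-up of the equations with truncated kernels. If $b$ is also nonincreasing in
$t$ and $s$, their null control cost tends to infinity (Theorem \ref{T:fail}).
\end{itemize}

Under a monotonicity condition on $V$ we compute $\Lambda$ as a tunnelling integral
(Theorem \ref{T:formula}). The critical profiles and their constants are
\begin{equation}\label{critical}
\begin{array}{lll}
V_*(x)=\ds\frac{\log(1/x)}{x^2},&\Lambda_*=\ds\frac43\Big(\frac14-\mu\Big)^{3/2},
&\text{if }\mu<\ds\frac14,\\[4mm]
V_*(x)=\ds\frac{\log\log(e/x)}{x^2\log^2(e/x)},\quad&\Lambda_*=\ds\frac16,
&\text{if }\mu=\ds\frac14.
\end{array}
\end{equation}
For example, every nontrivial nonnegative solution of the linear equation
\[
y_t-y_{xx}=\frac{\log(1/x)}{x^2}\int_0^ty(s,x)\,ds,
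\]
with Dirichlet conditions and $L^2$ data, leaves the energy space at $t=1/12$ and
blows up completely after $t=1/6$. The kernel $c/x^2$, $c>0$, gives global
solutions for every $c$ if $\mu<1/4$, and instantaneous blow-up for every $c$ if
$\mu=1/4$. We do not treat the borderline cases $B(T)=\Lambda/2$ and
$B(T)=\Lambda$, and we do not optimize $C_0$.

A formal computation, which is not used in the proofs, explains these constants.
Let $\nu=\sqrt{1/4-\mu}>0$ and $a=bV_*$. Inserting $y\approx x^{1/2+\xi(t)}$ in the
equation near $x=0$ gives $(\nu^2-\xi^2)\xi'=-\beta$. Thus the memory moves the
exponent from the regular value $\xi=\nu$ to the singular value $\xi=-\nu$. This
consumes the amount $\frac43\nu^3$ of $B$, and the energy exponent $\xi=0$ is
reached halfway.

The proofs expand the solution in powers of the memory operator. The $n$-th term
has size roughly $m_nB(t)^n/n!$, where the $m_n$ are moments of a stationary
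problem. The balance between $m_n$ and $n!$ is reminiscent of Ovsyannikov's
abstract Cauchy--Kovalevskaya theorem. To obtain matching upper and lower bounds
for arbitrary $V$, we show that the growth of $m_n$ is already produced by
arbitrarily short diffusion times. For this we combine Kac's moment formula
\cite{FP} with a blocking argument of Bernstein's type. The idea that large orders
of a perturbation series are governed by tunnelling is due to Bender and Wu
\cite{BW}. The control is built by a variant of the source term method of Liu,
Takahashi and Tucsnak \cite{LTT}.

Section \ref{S:free} deals with the equation without memory. There we define and
compute $\Lambda$ and recall the cost of fast controls. Section \ref{S:mem}
contains the results on \eqref{problem}.

The letters $c$ and $C$ stand for positive constants whose values may change at
each occurrence. We write $f\asymp g$ when $cg\le f\le Cg$, and
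$\ip fg=\int_0^1fg\,dx$, the value $+\infty$ being allowed for nonnegative
functions.

\section{Singular heat equation without memory}\label{S:free}

This section collects the properties of the operator $-\partial_x^2-\mu/x^2$ on
which the study of \eqref{problem} rests.

\subsection{Functional framework and heat kernel bounds}

Let $H=H^{1,\mu}_0(0,1)$ be the completion of $C_c^\infty(0,1)$ for the norm
$\|v\|_\mu^2=\int_0^1(v_x^2-\mu v^2/x^2)\,dx$. Let $A$ be the associated positive
self-adjoint operator in $L^2(0,1)$, that is, the Friedrichs realization of
$-\partial_x^2-\mu/x^2$; see \cite{VazZua}. The energy space is
\[
\mathcal W:=C([0,T];L^2(0,1))\cap L^2(0,T;H).
\]
Put $\nu=\sqrt{1/4-\mu}$. The eigenvalues $\lambda_k$ of $A$ are the squares of the
positive zeros of the Bessel function $J_\nu$, and the normalized eigenfunctions
$\phi_k$ are multiples of $\sqrt xJ_\nu(\sqrt{\lambda_k}x)$. We write
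$\lambda=\lambda_1$ and $\phi=\phi_1>0$, so that $\phi\asymp x^{\nu+1/2}(1-x)$.

The operators $S(t):=e^{-tA}$ and $G:=A^{-1}=\int_0^\infty S(t)\,dt$ have positive
symmetric kernels, so they act on all nonnegative measurable functions. Moreover,
$S(t)$ extends to a strongly continuous contraction semigroup on
$\Lp:=L^1((0,1),\phi\,dx)$. Let $\Gamma_t$ be its kernel. Written with respect to
Lebesgue measure, \cite[Theorem 1]{MSZ} states that, for all $t>0$ and
$x,x'\in(0,1)$,
\begin{equation}\label{MSZ}
\Gamma_t(x,x')\asymp\frac{(1+t)^{\nu+2}}{\sqrt t}
\Big(\frac{xx'}{t+xx'}\Big)^{\nu+\frac12}
\min\Big\{1,\frac{(1-x)(1-x')}{t}\Big\}e^{-\frac{(x-x')^2}{4t}-\lambda t}.
\end{equation}
For $u\in L^2(Q)$ we set $w_u(t):=\int_0^tS(t-\tau)1_\omega u(\tau)\,d\tau$.

\begin{lemma}\label{L:kernel}
For every $\sigma>0$ there is $c_\sigma\ge1$ such that
\begin{equation}\label{IU}
c_\sigma^{-1}\phi(x)\phi(x')\le e^{\lambda t}\Gamma_t(x,x')\le
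c_\sigma\phi(x)\phi(x'),\qquad t\ge\sigma.
\end{equation}
With $\gamma:=\max\{\frac{1+\nu}2,\frac34\}$ we have, for $0<t\le T$,
\begin{gather}
|S(t)f|\le Ct^{-\gamma}\|f\|_{L^2}\,\phi,\qquad
\|S(t)f\|_{L^2}\le Ct^{-\gamma}\|f\|_{\Lp},\label{smooth}\\
|w_u(t)|\le Ct^{1/4}\|u\|_{L^2(Q)}\,\phi.\label{wu}
\end{gather}
Finally, for $v\in H$ and measurable $F\ge0$,
\begin{equation}\label{CS}
\ip{|v|}{F}\le\|v\|_\mu\ip{GF}{F}^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{IU} is immediate from \eqref{MSZ}. Treating $x\le1/2$ and $x\ge1/2$
separately, we also get
$\|\Gamma_t(x,\cdot)\|_{L^2}^2=\Gamma_{2t}(x,x)\le Ct^{-2\gamma}\phi(x)^2$, which
gives \eqref{smooth}.

Next, $\|\Gamma_t(x,\cdot)\|_{L^2(\omega)}\le Ct^{-1/4}\phi(x)$. For $x$ in a
compact neighbourhood of $\overline\omega$ in $(0,1)$ this is the Gaussian bound.
For the other $x$ we have $\Gamma_t(x,\cdot)\le Ct^{-\nu-2}e^{-c/t}\phi(x)$ on
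$\omega$. The Cauchy--Schwarz inequality now yields \eqref{wu}.

For \eqref{CS}, apply $\ip vf\le\|v\|_\mu\ip{Gf}{f}^{1/2}$ to
$f=\operatorname{sgn}(v)\min\{F,j\}$, note that $\ip{Gf}f\le\ip{GF}F$, and let
$j\to\infty$.
\end{proof}

Observe that $\gamma<1$ exactly when $\mu>-3/4$. Our space of initial data is
\[
D:=L^2(0,1)\ \text{ if }\mu>-\tfrac34,\qquad
D:=\{y_0:\ y_0/\phi\in L^\infty(0,1)\}\ \text{ if }\mu\le-\tfrac34,
\]
with its natural norm. In both cases the solution $w(t)=S(t)y_0+w_u(t)$ of the
equation without memory satisfies
\begin{equation}\label{data}
\int_0^T|w(t)|\,dt\le C\big(\|y_0\|_D+\|u\|_{L^2(Q)}\big)\,\phi .
\end{equation}

\subsection{Moment estimates for a singular profile}

We identify $V$ with the corresponding multiplication operator and define
\begin{equation}\label{Lambda}
m_n:=\ip{(GV)^n\phi}{\phi}\in[0,\infty],\qquad
\frac1\Lambda=\frac1{\Lambda(V)}:=\limsup_{n\to\infty}\Big(\frac{m_n}{n!}\Big)^{1/n}.
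\end{equation}
Since $G$ is symmetric and $G\phi=\phi/\lambda$, for $f\ge0$ and $k\ge0$ we have
\begin{equation}\label{sym}
\ip{f}{V(GV)^k\phi}=\lambda\ip{(GV)^{k+1}f}{\phi}.
\end{equation}
Together with \eqref{CS}, this gives
\begin{equation}\label{dual}
\ip{|v|}{V(GV)^k\phi}\le(\lambda m_{2k+2})^{1/2}\|v\|_\mu,\qquad v\in H.
\end{equation}

The functions $(GV)^n\phi$ will bound solutions from above. The lower bounds will
involve smaller functions, in which both the support of $V$ and the total diffusion
time are restricted. For $\bt\in(0,\infty)^n$ write
$|\bt|=\tau_1+\dots+\tau_n$, and for $0<\delta<1$ put $V^\delta:=V1_{(0,\delta)}$
and
\[
\Phi^\delta_n:=\int_{|\bt|<\delta}S(\tau_n)V^\delta\cdots S(\tau_1)V^\delta\phi\,d\bt .
\]
Clearly
\begin{equation}\label{Phi}
\Phi^\delta_{n+k}\le(GV)^k\Phi^\delta_n .
\end{equation}
The next lemma shows that the two restrictions do not affect the growth rate.

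\begin{lemma}\label{L:loc}
\begin{itemize}
\item[(i)] If $\Lambda>0$, all the $m_n$ are finite. Hence
$m_n\le C_\ell\,n!\,\ell^{-n}$ for all $n$ whenever $0<\ell<\Lambda$.
\item[(ii)] If $\tilde V\ge0$ and $\tilde V-V$ is bounded, then
$\Lambda(\tilde V)=\Lambda(V)$.
\item[(iii)] For every $\delta\in(0,1)$,
$\ds\limsup_{n\to\infty}\Big(\frac{\ip{\Phi^\delta_{2n}}{\phi}}{(2n)!}\Big)^{1/(2n)}
=\frac1\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: probabilistic form of the moments.}
Let $(X_t)$ be the stationary diffusion in $(0,1)$ with marginal law $\phi^2dx$ and
transition density $e^{\lambda t}\Gamma_t(x,x')\phi(x')/\phi(x)$. Put
$L_\tau:=\int_0^\tau V(X_t)\,dt$. Expanding the power and using the Markov property,
we obtain
\begin{equation}\label{Kac}
\E L_\tau^n=n!\int_{|\bt|<\tau}e^{\lambda|\bt|}
\ip{S(\tau_n)V\cdots S(\tau_1)V\phi}{\phi}\,d\bt ,
\end{equation}
and therefore
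\begin{equation}\label{Kac2}
n!\,m_n=\int_0^\infty\lambda e^{-\lambda\tau}\,\E L_\tau^n\,d\tau .
\end{equation}
By H\"older's inequality $(n!\,m_n)^{1/n}$ is nondecreasing, which proves (i).

Write $\|Z\|_n=(\E Z^n)^{1/n}$ and set
\[
\kappa(\tau):=\limsup_{n\to\infty}\frac{\|L_\tau\|_n}{(n!)^{2/n}}\in[0,\infty].
\]
We claim that
\begin{equation}\label{claim}
\kappa(\tau)=1/\Lambda\qquad\text{for every }\tau>0.
\end{equation}
By \eqref{Kac2}, $n!\,m_n\ge e^{-\lambda\tau}\E L^n_\tau$, so that
$\kappa(\tau)\le1/\Lambda$.

\smallskip\noindent
\textbf{Step 2: decomposition into blocks.}
Fix $\sigma>0$ and an integer $q\ge2$, and suppose that
$\kappa(q\sigma)<\kappa_0<\infty$. Then there is $C_*$ such that
$\E L_{q\sigma}^k\le C_*(k!)^2\kappa_0^k$ for all $k\ge1$.

Let $\tau>0$. For $i=0,\dots,q-1$, remove from $(0,\tau)$ the intervals
$[l\sigma,(l+1)\sigma]$ with $l\equiv i \pmod q$, and let $L^{(i)}$ be the integral
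of $V(X_t)$ over the remaining set. Then $(q-1)L_\tau=\sum_iL^{(i)}$, whence
\begin{equation}\label{Mink}
\|L_\tau\|_n\le\frac q{q-1}\max_i\|L^{(i)}\|_n .
\end{equation}
The remaining set consists of $J'\le J:=2+\tau/(q\sigma)$ intervals of length less
than $q\sigma$, separated by gaps of length $\sigma$. By \eqref{IU}, the transition
density across a gap is at most $c_\sigma\phi^2$. So, by the Markov property,
nonnegative functionals $F_l$ of the path on these intervals satisfy
$\E\prod F_l\le c_\sigma^{J}\prod\E F_l$. The multinomial formula and stationarity
give, for $n\ge1$,
\[
\E (L^{(i)})^n\le c_\sigma^J\,n!\,\kappa_0^n
\sum_{n_1+\dots+n_{J'}=n}\ \prod_{l:\,n_l>0}C_*\,n_l!\,.
\]
There are $\binom{J'}k\binom{n-1}{k-1}$ terms with exactly $k$ nonzero indices, and
each is at most $C_*^k(n-k+1)!$. Since $\binom{n-1}{k-1}(n-k+1)!\le n!/(k-1)!$, the
sum does not exceed
\[
n!\sum_{k\ge1}\frac{(C_*J)^k}{k!\,(k-1)!}\le n!\,C_*J\,e^{2\sqrt{C_*J}} .
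\]
In view of \eqref{Mink}, we have proved that
\begin{equation}\label{block}
\E L_\tau^n\le C_*J\,e^{2\sqrt{C_*J}}\,c_\sigma^J\,(n!)^2
\Big(\frac{q\kappa_0}{q-1}\Big)^n,\qquad n\ge1,\ \tau>0.
\end{equation}

\smallskip\noindent
\textbf{Step 3: conclusion.}
Given $\eta>0$, use \eqref{block} with $\sigma=\eta/q$. It gives
$\kappa(\tau)\le\frac q{q-1}\kappa(\eta)$ for all $\tau$ and $q$, so $\kappa$ is a
constant. If this constant is infinite, \eqref{claim} follows from Step 1.
Otherwise, use \eqref{block} with $\sigma=1$ and $q$ so large that
$\log c_1<q\lambda$. Its right-hand side is then integrable against
$e^{-\lambda\tau}d\tau$, and \eqref{Kac2} gives $1/\Lambda\le q\kappa_0/(q-1)$.
Letting $\kappa_0\downarrow\kappa$ and $q\to\infty$ proves \eqref{claim}.

A bounded change of $V$ changes $\|L_\tau\|_n$ by a bounded amount, so
\eqref{claim} implies (ii). The upper limit defining $\kappa$ may be taken along
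even integers, because $\|L_\tau\|_n$ is nondecreasing in $n$ and
$(n!)^{2/n}\sim(n/e)^2$. Thus (iii) follows from (ii), \eqref{Kac} and
\eqref{claim}, applied to $V^\delta$ with $\tau=\delta$.
\end{proof}

We now compute $\Lambda$. The profile $V$ has to be measured against the part of the
Hardy inequality that the potential leaves unused, namely
\[
h(x):=\frac{1/4-\mu}{x^2}\ \text{ if }\mu<\frac14,\qquad
h(x):=\frac1{4x^2\log^2(e/x)}\ \text{ if }\mu=\frac14 .
\]

\begin{theorem}\label{T:formula}
Assume that $V/h$ is nonincreasing in a right neighbourhood of $0$. Then
\begin{equation}\label{formula}
\Lambda=\liminf_{p\to\infty}\ \frac2p\int_0^1\Big(h(x)-\frac{V(x)}p\Big)_+^{1/2}dx .
\end{equation}
\end{theorem}

\begin{proof}
Neither side changes if $V$ is replaced by $V^\delta$, so we may assume that $V/h$
is nonincreasing on $(0,1)$. Introduce the variable $r=\int_x^1\sqrt h\in(0,\infty)$.
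Explicitly, $r=\nu\log(1/x)$ if $\mu<1/4$ and $r=\frac12\log\log(e/x)$ if
$\mu=1/4$. The function $W(r):=V(x)/h(x)$ is nondecreasing, and the right-hand side
of \eqref{formula} equals
\[
\ell_0:=\liminf_{p\to\infty}\frac{2I(p)}p,\qquad
I(p):=\int_0^\infty\chi_p\,dr,\qquad \chi_p:=(1-W/p)_+^{1/2}.
\]

\smallskip\noindent
\textbf{Step 1: reduction to the half-line.}
The functions $h^{-1/4}e^{-r}$ and $h^{-1/4}\sinh r$ solve $f''+\mu f/x^2=0$ and
have Wronskian of modulus $1$. The first is a multiple of the principal solution
$x^{\nu+1/2}$ and the second vanishes at $x=1$. Hence the kernel of $G$ is
$(h(x)h(x'))^{-1/4}g(r,r')$, where
\[
g(r,r'):=e^{-\max\{r,r'\}}\sinh(\min\{r,r'\}).
\]
Also $\phi\asymp h^{-1/4}g(r,1)$. By \eqref{sym}, with constants independent of
$n\ge1$,
\[
m_n\asymp M_n:=\int_{(0,\infty)^n}g(1,r_1)W(r_1)g(r_1,r_2)\cdots W(r_n)g(r_n,1)\,
dr_1\cdots dr_n .
\]
The function $g$ is the reproducing kernel of $\mathcal H=H^1_0(0,\infty)$ for the
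norm $\|v\|^2=\int(v'^2+v^2)$, and $g(r,r)\le1/2$. For $N\ge0$ let $P_N$ be the
operator on $\mathcal H$ with quadratic form $\int_0^NWv^2$. It is compact and
nonnegative, and it is norm continuous in $N$. Let $p_i$ be its positive
eigenvalues and $v_i$ corresponding orthonormal eigenfunctions. Then
\begin{equation}\label{eig}
v_i''=\big(1-W1_{(0,N)}/p_i\big)v_i,\qquad\text{and}\qquad
\sum_ip_i^n\,v_i(1)^2\ \uparrow\ M_n\quad\text{as }N\to\infty,
\end{equation}
because the sum equals $(P_N^ng(\cdot,1),g(\cdot,1))_{\mathcal H}$.

If $W$ is bounded, then $\|P_N\|\le\sup W$ and $I(p)=\infty$ for large $p$, so
$\Lambda=\ell_0=\infty$. From now on $W$ is unbounded. We put
$R(p):=\sup\{r:W(r)\le p\}$ and take $p$ so large that $R(p)>1$.

\smallskip\noindent
\textbf{Step 2: $\Lambda\ge\ell_0$.}
Let $p_i\ge p$, and choose the sign of $v_i$ so that $v_i'(0)>0$. By \eqref{eig},
$v_i$ is positive and convex on $(0,R(p)]$. Fix $r<R(p)$ and put $k=\chi_p(r)$.
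Since $\chi_p$ is nonincreasing, $v_i''\ge k^2v_i$ on $(0,r)$, that is,
$(v_i'-kv_i)'\ge-k(v_i'-kv_i)$. It follows that $v_i'(r)\ge\chi_p(r)v_i(r)$.
Integration over $(1,R(p))$ gives $v_i(R(p))\ge e^{I(p)-1}v_i(1)$. By Bessel's
inequality $\sum_iv_i(R(p))^2\le1/2$, and so
\[
\sum_{p_i\ge p}v_i(1)^2\le e^{2-2I(p)} .
\]
If $0<\ell<\ell_0$, the left-hand side is therefore at most $Ce^{-\ell p}$ for all
$p>0$, uniformly in $N$. Thus
$M_n\le C\int_0^\infty np^{n-1}e^{-\ell p}dp=C\,n!\,\ell^{-n}$, and $\Lambda\ge\ell$.

\smallskip\noindent
\textbf{Step 3: $\Lambda\le\ell_0$.}
Let $\ell_0<\ell<\infty$ and $0<\theta<1$. There are arbitrarily large $p'$ with
$2I(p')\le\ell p'$. For such a $p'$ put $p=\theta^2p'$. We have
$\sqrt{1-\theta}\,R(\theta p')\le I(p')$, so $R(\theta p')\le Cp'$. Beyond
$R(\theta p')$ we have $W\ge p/\theta$. Define $d$ by $1+\pi^2/d^2=1/\theta$.
Testing with one arch of a sine on $(R(\theta p'),R(\theta p')+d)$, we find
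$\|P_{R(\theta p')+d}\|\ge p$. By continuity there is $N\le Cp'$ with $\|P_N\|=p$.

Let $v\ge0$ be an eigenfunction of $P_N$ for this top eigenvalue, now normalized by
$v'(0)=1$. It is convex on $(0,1)$, so $v(1)\ge1$. On $(0,N)$ we have
$v''\le\chi_p^2v$, and $\chi_p$ is nonincreasing. Hence
$(v'+\chi_pv)'\le\chi_p(v'+\chi_pv)$ in the sense of measures. This gives
$v'\le e^{I(p)}$ and $v\le Ne^{I(p)}$ on $(0,N)$, while $v(r)=v(N)e^{N-r}$ for
$r>N$. Integrating the differential equation over $(0,\infty)$ yields
$p^{-1}\int_0^NWv=1+\int_0^\infty v$. Since $I(p)\le I(p')$, we obtain
\[
\|v\|^2=\frac1p\int_0^NWv^2\le\Big(1+\int_0^\infty v\Big)\max v
\le C\,p'^3e^{\ell p'} .
\]
By \eqref{eig}, $M_n\ge p^n/\|v\|^2$ for all $n\ge1$. Therefore, for $z>0$,
\[
\sum_{n\ge1}\frac{M_nz^n}{n!}\ge c\,p'^{-3}e^{-\ell p'}\big(e^{z\theta^2p'}-1\big).
\]
Letting $p'\to\infty$, we see that the series diverges when $z\theta^2>\ell$. Hence
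$\Lambda\le\ell/\theta^2$, and we let $\theta\uparrow1$ and $\ell\downarrow\ell_0$.
\end{proof}

\begin{corollary}\label{C:crit}
Let $V_*$ and $\Lambda_*$ be as in \eqref{critical}. If
$V(x)/V_*(x)\to c_0\in[0,\infty]$ as $x\to0$, then $\Lambda(V)=\Lambda_*/c_0$. No
monotonicity of $V$ is required.
\end{corollary}

\begin{proof}
For $V=V_*$ we have $W(r)=\alpha r$, with $\alpha=\nu^{-3}$ if $\mu<1/4$ and
$\alpha=8$ if $\mu=1/4$. Then $I(p)=2p/(3\alpha)$, so
$\Lambda(V_*)=4/(3\alpha)=\Lambda_*$. The general case follows from Lemma
\ref{L:loc}(ii), since $\Lambda$ is nonincreasing in $V$ and
$\Lambda(cV)=\Lambda(V)/c$.
\end{proof}

\subsection{Null controllability cost}

We need one more fact about the equation without memory. It is a standard
application of the moment method \cite{FR}, and we include the argument because our
data are only in $\Lp$.

\begin{proposition}\label{P:cost}
There is $C_1=C_1(\mu,\omega,T)>0$ such that, for all $\tau\in(0,T]$ and
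$\zeta\in\Lp$, some $v\in L^2((0,\tau)\times\omega)$ satisfies
\[
S(\tau)\zeta+\int_0^\tau S(\tau-t)1_\omega v(t)\,dt=0,\qquad
\|v\|_{L^2}\le e^{C_1/\tau}\|\zeta\|_{\Lp}.
\]
\end{proposition}

\begin{proof}
It is enough to treat small $\tau$. Using no control during the first half of the
interval, and then \eqref{smooth}, we may replace $\Lp$ by $L^2(0,1)$. The
eigenvalues are simple and
$\sqrt{\lambda_k}=\pi(k+\frac\nu2-\frac14)+O(1/k)$. Hence
$|\lambda_k-\lambda_n|\ge c|k^2-n^2|$, and their counting function is
$\sqrt r/\pi+O(1)$. For such a sequence and small $\tau$, \cite[Theorem 1.5]{BBGO}
provides functions $q_k$ with
\[
\int_0^\tau q_k(t)e^{-\lambda_nt}dt=\delta_{kn},\qquad
\|q_k\|_{L^2(0,\tau)}\le Ce^{C\sqrt{\lambda_k}+C/\tau+\lambda_k\tau/2}.
\]
The asymptotics of $J_\nu$ at infinity and the analyticity of $\phi_k$ give
$\inf_k\|\phi_k\|_{L^2(\omega)}>0$. Then
\[
v(t):=-\sum_ke^{-\lambda_k\tau}\ip{\zeta}{\phi_k}\,q_k(\tau-t)\,
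\frac{\phi_k}{\|\phi_k\|^2_{L^2(\omega)}}
\]
cancels every Fourier coefficient at time $\tau$, and
$\|v\|_{L^2}\le e^{C/\tau}\|\zeta\|_{L^2}$.
\end{proof}

\section{Singular heat equation with singular memory}\label{S:mem}

We first specify the meaning of \eqref{problem}. Put $w(t):=S(t)y_0+w_u(t)$ and
\[
\M y(t):=\int_0^ta(t,s,\cdot)y(s)\,ds,\qquad
Ky(t):=\int_0^tS(t-\tau)\M y(\tau)\,d\tau .
\]
A \emph{mild solution} is a function $y\in C([0,T];\Lp)$ such that
$V\int_0^T|y|\,dt\in\Lp$ and $y=w+Ky$. We call it \emph{tempered} if, for some $C$,
\begin{equation}\label{temp}
\Big\langle\int_0^T|y|\,dt,\ V(GV)^k\phi\Big\rangle\le C^{k+1}k!
\qquad\text{for all }k\ge0 .
\end{equation}
For $0<\ell<\Lambda$, Lemma \ref{L:loc}(i) gives
\begin{equation}\label{half}
m_{2k+2}^{1/2}\le C(k+1)!\,(2/\ell)^{k+1}.
\end{equation}
So, by \eqref{dual}, every $y\in L^1(0,T;H)$ satisfies \eqref{temp} as soon as
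$\Lambda>0$.

As in \cite{BG}, we also use truncations. For $j\ge2$ let
\[
a_j:=a\,1_{\{x>1/j\}},\qquad V_j:=V1_{(1/j,1)},
\]
and let $\M_j$ and $K_j$ be the corresponding operators. The kernel $a_j$ is
bounded. Hence the truncated problem has a unique solution $y_j\in\mathcal W$ for
every $y_0\in L^2(0,1)$, and $y_j=\sum_{n\ge0}K_j^nw$.

The iterates of $K$ obey the following upper bound.

\begin{lemma}\label{L:up}
Suppose that $|a(t,s,x)|\le\tilde\beta(t)e^{\rho(t-s)}\tilde V(x)$, with
$\rho\ge0$, $\tilde V\ge0$ and $\tilde\beta\ge0$ continuous. Let $f$ be a measurable
function on $Q$ that vanishes for $t<t_0$. Then, for $t_0\le t\le T$ and $n\ge0$,
\[
\int_0^t|K^nf|\,ds\le\frac{e^{\rho T}}{n!}\Big(\int_{t_0}^t\tilde\beta\Big)^n
(G\tilde V)^n\int_0^T|f|\,ds .
\]
Under \eqref{H}, for every $\eps>0$ the hypothesis holds with
$\tilde\beta=\beta+\eps$, $\tilde V=V+c$ and suitable constants $\rho$ and $c$.
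\end{lemma}

\begin{proof}
We may assume that $a,f\ge0$. Put $Y_n(t)=\int_0^te^{-\rho s}K^nf(s)\,ds$, which
vanishes for $t\le t_0$. Then
$e^{-\rho\tau}\M K^nf(\tau)\le\tilde\beta(\tau)\tilde VY_n(\tau)$, and Tonelli's
theorem gives
\[
Y_{n+1}(t)=\int_0^t\!\int_\tau^te^{-\rho s}S(s-\tau)\M K^nf(\tau)\,ds\,d\tau
\le\int_{t_0}^t\tilde\beta(\tau)\,G\tilde VY_n(\tau)\,d\tau .
\]
The estimate follows by induction.

For the last assertion, choose $\delta$ such that $b(t,s,x)\le\beta(t)+\eps$
whenever $t-s\le\delta$ and $x\le\delta$. Then take $\rho$ and $c$ with
$\eps e^{\rho\delta}\ge\max b$ and $\eps c\ge\max b\cdot\sup_{(\delta,1)}V$.
\end{proof}

\begin{theorem}\label{T:wp}
Assume \eqref{H} and $B(T)<\Lambda$. For all $y_0\in D$ and $u\in L^2(Q)$, problem
\eqref{problem} has a unique tempered mild solution, namely $y=\sum_{n\ge0}K^nw$.
It is the limit of $y_j$ in $C([0,T];\Lp)$, and
\begin{equation}\label{est}
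\sup_{t\in[0,T]}\|y(t)\|_{\Lp}+\Big\|V\int_0^T|y|\,dt\Big\|_{\Lp}
\le C\big(\|y_0\|_D+\|u\|_{L^2(Q)}\big),
\end{equation}
where $C$ depends on $a$ only through $b$ and $V$. Moreover,
$y\in C([0,T];L^2(0,1))$ if $\mu>-3/4$, and $y\in\mathcal W$ if $B(T)<\Lambda/2$.
\end{theorem}

\begin{proof}
\textbf{Existence.}
We normalize $\|y_0\|_D+\|u\|_{L^2(Q)}\le1$. Choose $\eps>0$ and $\ell$ with
$z:=B(T)+\eps T<\ell<\Lambda$. Let $\tilde V=V+c$ be given by Lemma \ref{L:up}, and
let $\tilde m_n$ be its moments. By Lemma \ref{L:loc},
$\tilde m_n\le Cn!\,\ell^{-n}$. By Lemma \ref{L:up} and \eqref{data},
\begin{equation}\label{major}
Y:=\sum_{n\ge0}\int_0^T|K^nw|\,dt\le C\sum_{n\ge0}\frac{z^n}{n!}(G\tilde V)^n\phi .
\end{equation}
Hence, by \eqref{sym},
\[
\ip{Y}{\tilde V(G\tilde V)^k\phi}\le C\sum_{n\ge0}\frac{z^n}{n!}\tilde m_{n+k+1}
\le C\sum_{n\ge0}\frac{z^n(n+k+1)!}{n!\,\ell^{n+k+1}}
=\frac{C\ell\,(k+1)!}{(\ell-z)^{k+2}} .
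\]
Since $\sup_t\|Kf(t)\|_{\Lp}\le T\max b\,\|V\int_0^T|f|\,dt\|_{\Lp}$, the case
$k=0$ shows that $\sum K^nw$ converges normally in $C([0,T];\Lp)$ to a mild
solution that satisfies \eqref{est}. The other values of $k$ give \eqref{temp}.
These bounds also hold with $|a|$ and $|w|$ in place of $a$ and $w$. So $y_j\to y$,
by dominated convergence in each iterated integral and then in the series.

\smallskip\noindent
\textbf{Uniqueness.}
Let $y=Ky$ be tempered, and suppose that $y=0$ for $t<t_0$, where $t_0\ge0$. Apply
Lemma \ref{L:up} with $f=y$, $\tilde\beta=\max b$, $\rho=0$ and $\tilde V=V$. By
\eqref{sym} and \eqref{temp},
\[
\int_0^t\|y(s)\|_{\Lp}\,ds\le\frac{\big(C(t-t_0)\max b\big)^n}{\lambda n}
\qquad\text{for all }n\ge1 .
\]
Thus $y$ vanishes on a further interval whose length does not depend on $t_0$.
After finitely many steps, $y=0$.

\smallskip\noindent
\textbf{Regularity.}
By \eqref{est}, $\M y\in L^\infty(0,T;\Lp)$. If $\mu>-3/4$, then $\gamma<1$, and
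\eqref{smooth} gives $Ky\in C([0,T];L^2(0,1))$.

If $B(T)<\Lambda/2$, we can arrange that $2z<\ell$. Using \eqref{major}, and then
\eqref{dual} and \eqref{half} for $\tilde V$, we get for $v\in H$
\[
\ip{|v|}{|\M y(t)|}\le C\|v\|_\mu\sum_{n\ge0}\frac{z^n}{n!}\,\tilde m_{2n+2}^{1/2}
\le C\|v\|_\mu\sum_{n\ge0}(n+1)\Big(\frac{2z}\ell\Big)^n .
\]
Hence $\M y\in L^\infty(0,T;H')$. By Lions' theorem, the equation without memory
with this source and zero initial datum has a solution in $\mathcal W$. It has the
same coefficients as $Ky$ along each $\phi_k$. By \eqref{smooth}, these coefficients
are well defined on $\Lp$ and determine its elements. So $Ky\in\mathcal W$.
\end{proof}

We turn to the sharpness of the two constants. The lower bound rests on a formula
that separates the time spent in the memory from the time spent diffusing. By
induction on $n\ge1$, for $a,f\ge0$,
\begin{equation}\label{paths}
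K^nf(t)=\int_{|\bt|<t}\ \int_{0<\theta_0<\dots<\theta_{n-1}<\theta_n}
S(\tau_n)a^{(n)}\cdots S(\tau_1)a^{(1)}f(\theta_0)\,
d\theta_0\cdots d\theta_{n-1}\,d\bt,
\end{equation}
where
\[
\theta_n:=t-|\bt|,\qquad
a^{(l)}:=a(\theta_l+\sigma_l,\theta_{l-1}+\sigma_l,\cdot),\qquad
\sigma_l:=\tau_1+\dots+\tau_{l-1}.
\]

\begin{lemma}\label{L:low}
Assume \eqref{Hplus}. Let $w(t)=S(t)y_0$, where $y_0\in L^2(0,1)$ is nonnegative
and not zero. If $0<\bar t\le T$ and $0<z<B(\bar t)$, there are $c>0$ and
$\delta\in(0,1)$ such that
\[
\int_0^{\bar t}K^nw\,dt\ge c\,\frac{z^n}{n!}\,\Phi_n^\delta\qquad\text{for all }n\ge1.
\]
\end{lemma}

\begin{proof}
Choose $0<t_0<t_1<\bar t$ and $\eps\in(0,1)$ with
$(1-\eps)(B(t_1)-B(t_0))\ge z$. There are $0<\delta<\min\{1,\bar t-t_1\}$ and
$\rho\ge0$ such that
\begin{equation}\label{blow}
b(t+\sigma,s+\sigma,x)\ge(1-\eps)\,e^{-\rho(t-s)}\beta(t)
\end{equation}
for $0\le s\le t\le t_1$ and $\sigma,x\in[0,\delta]$. For $t-s\le\delta$ this holds
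by uniform continuity if $\delta$ is small, because $\min_{[0,t_1]}\beta>0$. For
$t-s>\delta$ it then holds for large $\rho$, because $b$ has a positive minimum
where its first argument is at most $t_1+\delta<T$.

Integrate \eqref{paths} over $t\in(0,\bar t)$, taking $\theta_n$ as a variable
instead of $t$. Keep only the region
\[
|\bt|<\delta,\qquad t_0/2<\theta_0<t_0<\theta_1<\dots<\theta_n<t_1 .
\]
There $w(\theta_0)\ge c\phi$ by \eqref{IU}, and
$a^{(l)}\ge(1-\eps)e^{-\rho(\theta_l-\theta_{l-1})}\beta(\theta_l)V^\delta$ by
\eqref{blow}. The product of the exponentials is at least $e^{-\rho T}$. The
integral of $\prod_{l=1}^n\beta(\theta_l)$ over
$t_0<\theta_1<\dots<\theta_n<t_1$ equals $(B(t_1)-B(t_0))^n/n!$, and the integral
in $\bt$ gives $\Phi^\delta_n$.
\end{proof}

\begin{theorem}\label{T:blow}
Assume \eqref{Hplus}. Let $u=0$, and let $y_0\in L^2(0,1)$ be nonnegative and not
zero.
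\begin{itemize}
\item[(i)] If $t\le T$ and $B(t)>\Lambda$, then
$\operatorname*{ess\,inf}_{(0,1)}\,y_j(t)/\phi\to+\infty$ as $j\to\infty$. In
particular, \eqref{problem} has no nonnegative mild solution on $[0,t]$.
\item[(ii)] If $y_0\in D$ and $\Lambda/2<B(T)<\Lambda$, the solution given by
Theorem \ref{T:wp} does not belong to $L^1(0,T;H)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By monotone convergence, $y_j\uparrow\bar y:=\sum K^nw$, a function with values
in $[0,\infty]$. Choose $\bar t<t'<t$ and $z$ with $\Lambda<z<B(\bar t)$. Lemma
\ref{L:low}, \eqref{sym} and \eqref{Phi} give
\[
\Big\langle\int_0^{\bar t}\bar y\,ds,\ V\phi\Big\rangle
\ge c\sum_{n\ge1}\frac{z^n}{n!}\ip{\Phi^\delta_{n+1}}{\phi}.
\]
The series diverges by Lemma \ref{L:loc}(iii). Since $b$ has a positive lower bound
up to time $t'$, it follows that $\ip{\M\bar y(\tau)}{\phi}=\infty$ for
$\bar t<\tau<t'$. By \eqref{IU},
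\[
y_j(t)\ge\int_{\bar t}^{t'}S(t-\tau)\M_jy_j(\tau)\,d\tau
\ge c\,\phi\int_{\bar t}^{t'}\ip{\M_jy_j(\tau)}{\phi}\,d\tau ,
\]
and the last integral increases to $+\infty$. Finally, iterating $y=w+Ky$ shows
that a nonnegative mild solution would dominate every $y_j$, which is impossible.

(ii) Here $0<\Lambda<\infty$. Suppose that $Y:=\int_0^Ty\,dt\in H$, and choose $z$
with $\Lambda/2<z<B(T)$. By \eqref{Phi}, \eqref{sym}, Lemma \ref{L:low} and
\eqref{dual},
\[
\frac{z^n}{n!}\ip{\Phi^\delta_{2n}}{\phi}
\le\frac{z^n}{\lambda\,n!}\ip{\Phi^\delta_n}{V(GV)^{n-1}\phi}
\le C\ip{Y}{V(GV)^{n-1}\phi}\le C\,m_{2n}^{1/2}.
\]
Divide by $\sqrt{(2n)!}$ and take $n$-th roots. Since
$(\sqrt{(2n)!}/n!)^{1/n}\to2$, Lemma \ref{L:loc}(iii) and \eqref{Lambda} give
$2z\Lambda^{-2}\le\Lambda^{-1}$. This contradicts the choice of $z$.
\end{proof}

We now come to null controllability. With $C_1$ as in Proposition \ref{P:cost}, we
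set $C_0:=4C_1$ and assume that
\begin{equation}\label{decay}
b(t,s,x)\le C\,e^{-C_0/(T-t)} .
\end{equation}

\begin{remark}
Some condition at the final time is needed even for smooth kernels and $\mu=0$; see
\cite{SV}. Condition \eqref{decay} constrains $b$ only near $t=T$, so it is
compatible with any positive value of $B(T)$.
\end{remark}

\begin{theorem}\label{T:nc}
Assume \eqref{H}, \eqref{decay} and $B(T)<\Lambda$. For every $y_0\in D$ there is
$u\in L^2(Q)$ such that the solution of \eqref{problem} given by Theorem \ref{T:wp}
satisfies
\[
y(T,\cdot)=0\quad\text{in }(0,1),\qquad\|u\|_{L^2(Q)}\le C\|y_0\|_D .
\]
The constant $C$ depends on $a$ only through $b$ and $V$.
\end{theorem}

\begin{proof}
Let $t_i:=T(1-2^{-i})$ for $i\ge0$. The solution on $[0,t_i]$ depends only on the
control on $(0,t_i)$, so we can define $u$ inductively. On $(t_i,t_{i+1})$ we take
the control $u_i$ of Proposition \ref{P:cost} that would steer $y(t_i)$ to zero at
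time $t_{i+1}$ if there were no memory. Then
\[
y(t_{i+1})=\int_{t_i}^{t_{i+1}}S(t_{i+1}-t)\,\M y(t)\,dt .
\]
Put $U_i:=\|y_0\|_D+\sum_{l\le i}\|u_l\|_{L^2}$, so that $U_0\le C\|y_0\|_D$. Apply
\eqref{est} to the control extended by zero after $t_{i+1}$. With \eqref{decay}, it
gives $\|\M y(t)\|_{\Lp}\le Ce^{-C_0/(T-t)}U_i$ for $t\le t_{i+1}$. Therefore
\begin{equation}\label{step}
\|y(t_{i+1})\|_{\Lp}\le C\,2^{-i}e^{-C_0/(T-t_i)}\,U_i .
\end{equation}
Since $t_{i+2}-t_{i+1}=(T-t_i)/4$, we obtain
\[
\|u_{i+1}\|_{L^2}\le e^{4C_1/(T-t_i)}\|y(t_{i+1})\|_{\Lp}\le C\,2^{-i}U_i .
\]
Thus $U_{i+1}\le(1+C2^{-i})U_i$, and $\|u\|_{L^2(Q)}\le\sup_iU_i\le C\|y_0\|_D$. By
\eqref{step}, $y(t_i)\to0$ in $\Lp$. As $y\in C([0,T];\Lp)$, we conclude that
$y(T)=0$.
\end{proof}

\begin{remark}
If $V$ is bounded, then $\Lambda=\infty$, and Gronwall's lemma gives \eqref{est}
with $L^2(0,1)$ in place of $D$ for every $\mu\le1/4$. The proof above then
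recovers the null controllability theorem of \cite{AFS}, with $(T-t)^{-1}$ in place
of $(T-t)^{-k}$, $k>2$, in the decay condition.
\end{remark}

It remains to show that the control cannot move the threshold. Following the
approach of \cite{Erv} to supercritical potentials, we express this through the
truncated problems.

\begin{theorem}\label{T:fail}
Assume \eqref{Hplus} and $B(T)>\Lambda$, and define $T^*\in[0,T)$ by
$B(T^*)=\Lambda$. Let $y_0\in L^2(0,1)$ satisfy $y_0\ge c\phi$ for some $c>0$. Let
$(u_j)$ be any bounded sequence in $L^2(Q)$, and let $y_j$ be the solution with
kernel $a_j$ and control $u_j$.
\begin{itemize}
\item[(i)] There is $t_1>T^*$ such that $\ip{y_j(t)}{\phi}\to+\infty$ for every
$t\in(T^*,t_1)$.
\item[(ii)] If $b$ is nonincreasing in $t$ and in $s$, then
$\ip{y_j(T)}{\phi}\to+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{wu}, $S(t)y_0+w_{u_j}(t)\ge(c-Ct^{1/4})\phi$. So there are
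$t_0\in(0,T)$ and $c',C'>0$, independent of $j$, such that
\[
S(\cdot)y_0+w_{u_j}\ge c'f_0-C'f_1,\qquad f_0(t):=\phi,\quad
f_1(t):=1_{\{t>t_0\}}\phi .
\]
Since $K_j$ preserves positivity,
\begin{equation}\label{compare}
y_j\ge c'\sum_{n\ge0}K_j^nf_0-C'\sum_{n\ge0}K_j^nf_1 .
\end{equation}
We have $f_0(t)\ge S(t)\phi$. Hence, by Theorem \ref{T:blow}(i), the pairing of the
first sum with $\phi$ tends to $+\infty$ for every $t\in(T^*,T]$.

(i) If $t_0>T^*$, take $t_1=t_0$; the second sum vanishes for $t<t_1$. If
$t_0\le T^*$, use $B(t_0)>0$ to choose $t_1\in(T^*,T)$ with
$B(t_1)-B(t_0)<\Lambda$. Apply Lemma \ref{L:up} to $f_1$, and repeat the existence
proof of Theorem \ref{T:wp} on $[0,t_1]$ with $z=B(t_1)-B(t_0)+\eps T$. This bounds
the second sum in $\Lp$, uniformly in $j$ and $t\le t_1$. In both cases (i) follows
from \eqref{compare}.

(ii) Put $d_{n,j}:=\ip{K_j^nf_0(T)}{\phi}$ and $\Sigma_j:=\sum_nd_{n,j}$. Then
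$\Sigma_j$ is finite and tends to $+\infty$. We first show that
\begin{equation}\label{stretch}
\ip{K_j^nf_1(T)}{\phi}\le(1-t_0/T)^n\,d_{n,j}.
\end{equation}
This is clear for $n=0$. For $n\ge1$, fix $\bt$ in \eqref{paths}, with $t=T$ and
$f=f_1$. The variables $\theta_0,\dots,\theta_{n-1}$ range over $(t_0,\theta_n)$.
The map $\theta\mapsto\theta'=\theta_n(\theta-t_0)/(\theta_n-t_0)$ sends this
interval onto $(0,\theta_n)$, preserves the order and moves each point to the left.
By the monotonicity of $b$, it does not decrease any of the factors $a_j^{(l)}$.
Since $d\theta=(1-t_0/\theta_n)\,d\theta'\le(1-t_0/T)\,d\theta'$, we get
\eqref{stretch}.

Next we show that the terms of low order are negligible. Let $L_\tau$ be the
functional in the proof of Lemma \ref{L:loc}, built with $V_j$, and fix $n\ge1$. By
\eqref{paths} and \eqref{Kac}, with constants independent of $j$,
\[
d_{n,j}\le C_n\,\E L_T^n,\qquad
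d_{2n,j}\ge e^{-\lambda T}\ip{K_j^{2n}f_0(T/2)}{\phi}\ge c_n\,\E L_{T/4}^{2n}.
\]
In the last inequality we kept only $|\bt|<T/4$ and used the positivity of $b$ up to
time $T/2$. By stationarity and the inequalities of Minkowski and H\"older,
$\|L_T\|_n\le4\|L_{T/4}\|_{2n}$. Hence
$d_{n,j}\le C_nd_{2n,j}^{1/2}\le C_n\Sigma_j^{1/2}$, and also
$d_{0,j}=1\le\Sigma_j^{1/2}$.

Choose $n_0$ with $C'(1-t_0/T)^{n_0}\le c'/2$. From \eqref{compare} and
\eqref{stretch},
\[
\ip{y_j(T)}{\phi}\ge\frac{c'}2\Sigma_j-C'\sum_{n<n_0}d_{n,j}
\ge\frac{c'}2\Sigma_j-C\,\Sigma_j^{1/2}\longrightarrow+\infty .\qedhere
\]
\end{proof}

Combining the last two theorems, we obtain the following dichotomy.

\begin{corollary}
Assume \eqref{Hplus} and \eqref{decay}, with $b$ nonincreasing in $t$ and in $s$.
Then every truncated problem is null controllable at time $T$. Let $\mathcal C_j$ be
its cost, that is, the supremum over $\|y_0\|_D\le1$ of the least $L^2(Q)$ norm of a
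null control. Then
\[
\sup_j\mathcal C_j<\infty\quad\text{if }B(T)<\Lambda,\qquad\qquad
\mathcal C_j\to\infty\quad\text{if }B(T)>\Lambda .
\]
In particular, for $\mu<1/4$ and $V(x)=x^{-2}\log(1/x)$, the two regimes are
separated by
\[
\int_0^Tb(t,t,0)\,dt=\frac43\Big(\frac14-\mu\Big)^{3/2}.
\]
\end{corollary}

\begin{proof}
Since $\Lambda(V_j)=\infty$, Theorem \ref{T:nc} shows that each $\mathcal C_j$ is
finite. If $B(T)<\Lambda$, the same theorem, used with the common bound
$|a_j|\le bV$, shows that the costs are bounded. If $B(T)>\Lambda$, a bounded
subsequence of costs would provide bounded null controls for $y_0=\phi$,
contradicting Theorem \ref{T:fail}(ii). The last statement follows from Corollary
\ref{C:crit}.
\end{proof}

\end{document}
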